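# Which Lie-Group Preconditioners Can Be Fitted? Global Convergence and Hardness for PSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned SGD (PSGD) learns a preconditioner by gradient descent on a matrix Lie group. We determine the groups on which this procedure cannot stall. For every closed connected matrix group, all stationary points of the fitting criterion are globally optimal, for all data, if and only if one matrix inequality holds on the Lie algebra. On every such group, the stochastic update converges globally in polynomially many steps, with noisy and indefinite Hessians. For groups containing the diagonal scalings, the inequality is equivalent to the absence of a single sparsity pattern on five coordinates. Without this pattern, fitting has an exact convex formulation. With it, there are spurious local minima. Over general sparse groups, fitting is NP-hard to approximate within $n^{1/2-\varepsilon}$, although the diagonal preconditioner already achieves $\sqrt n$. Finally, every local minimum of the low-rank preconditioner $\rho(I+UV^T)$ removes both tails of the Hessian spectrum and has the best possible condition number. This fails at every rank once the scalar $\rho$ is replaced by a learned diagonal.

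## 1 Introduction

PSGD fits a preconditioner $P=Q^TQ$ to pairs $(v,h)$ of probe vectors and Hessian-vector products (X.-L. Li, 2015). To keep the cost low, $Q$ is restricted to a Lie group. Pooladzandi and Li (2024) develop this into a general design principle. They propose X-shape and low-rank approximation (LRA) preconditioners, and they list many other groups and ways of combining them.

The principle presupposes that descent on the group finds the best preconditioner in the group. Their convergence analysis treats dense preconditioners. Convexity covers some other cases, but a sparse group need not give a convex problem in $P$, in $P^{-1}$, or along geodesics. We ask for the exact boundary: *on which Lie groups does preconditioner fitting work?*

**Contributions.**

**A test for every Lie group.** Theorem 3.1 gives a necessary and sufficient condition, checked at the identity, for every stationary point to be globally optimal.

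**Global stochastic convergence.** Theorem 3.2 shows that the test implies an explicit gradient domination inequality. The single-sample update then converges from every starting point.

**Classification of sparse groups.** Theorem 3.3 classifies all connected groups that contain the diagonal scalings. There is exactly one obstruction.

**Tight hardness.** Theorem 3.4 shows that, unless P = NP, no efficient algorithm for general sparse groups improves on the guarantee of the diagonal preconditioner by a factor $n^\varepsilon$.

**Both spectral tails.** Theorem 3.6 proves that all local minima of the LRA preconditioner are optimal. Claims 3.5 and 3.7 exhibit spurious local minima in two composite designs used in practice.

All proofs are in the appendices.

## 2 Related Work & Background

### 2.1 Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. Throughout, $G$ is a closed connected subgroup of $GL(n,\mathbb R)$, $\mathfrak g$ is its Lie algebra, and $\Pi$ is the orthogonal projection onto $\mathfrak g$. Put

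$$\mathcal M=\{Q^TQ:Q\in G\},\qquad \mathfrak p=\{X+X^T:X\in\mathfrak g\}.$$

The group acts properly on the positive definite cone. Hence $\mathcal M$ is a closed connected submanifold of the cone, with tangent space $\mathfrak p$ at $I$. The map $Q\mapsto Q^TQ$ is a submersion onto $\mathcal M$, so stationary points and local minimizers on $G$ and on $\mathcal M$ correspond. A local minimizer that is not global is *spurious*.

### 2.2 The Fitting Criterion

Assume that $\Sigma=E[hh^T]$ and $C=E[vv^T]$ are positive definite. The criterion is

$$c=E[h^TPh+v^TP^{-1}v]=\langle\Sigma,P\rangle+\langle C,P^{-1}\rangle .$$

We regard it as a function of $P$ or of $Q$. Its sublevel sets are compact, and $c_*$ denotes its minimum over $G$. The probes are *white* if $C=I$. Exact products $h=Hv$ with white probes give $\Sigma=H^2$.

At a point $Q\in G$, define $S=Q\Sigma Q^T$ and $T=Q^{-T}CQ^{-1}$. Then

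$$c(RQ)=\langle S,R^TR\rangle+\langle T,(R^TR)^{-1}\rangle\qquad(R\in G).\tag{1}$$

Thus $c(Q)=\operatorname{tr}S+\operatorname{tr}T$, and the gradient on the group is $2\Pi(S-T)$. Call a pair of positive definite matrices $(S,T)$ *balanced* if $S-T\perp\mathfrak p$. The point $Q$ is stationary exactly when its pair is balanced.

**Definition.** The group $G$ is *fittable* if, for all $\Sigma,C\succ0$, every stationary point of $c$ on $G$ is a global minimizer.

### 2.3 What Is Known About the Landscape

X.-L. Li (2024) proves strong convexity on $GL(n,\mathbb R)$ modulo rotations. He observes that convexity fails in the coordinates of the triangular group, and treats that group through its relation to the dense one. For groups closed under transposition, global optimality of stationary points is the theorem of Kempf and Ness (1979); see Richardson and Slodowy (1990) for real groups and Bürgisser et al. (2019) for algorithms. Z. Li (2026) studies diagonal, block and Kronecker preconditioners in the affine-invariant geometry. Améndola et al. (2021) study sparse triangular groups for a different objective, the Gaussian likelihood.

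The same criterion occurs in adaptive regularization (Gupta et al., 2017), metric learning (Zadeh et al., 2016) and mass-matrix adaptation (Seyboldt et al., 2026), so our results also apply there. We know of no earlier necessary and sufficient condition for it on general groups.

## 3 Fittable Lie Group Preconditioners

### 3.1 The Curvature Test and Convergence of PSGD

For $X\in\mathfrak g$, write

$$A=X+X^T,\qquad N=X^TX-XX^T.$$

**Theorem 3.1.** *The following are equivalent.*

*(a) $G$ is fittable.*

*(b) For every $X\in\mathfrak g$ there is $Z\in\mathfrak p$ such that*
$$-A^2\preceq N+Z\preceq A^2.\tag{2}$$

*(c) For every $P\in\mathcal M$ there is $Z\in\mathfrak p$ such that $I-P^{-1}\preceq Z\preceq P-I$.*

*In this case the optimal preconditioner $P_*$ is unique.*

*For white probes alone, every stationary point is global for every $\Sigma$ if and only if*
$$\langle S,A^2+N\rangle+\langle T,A^2-N\rangle\ge0\tag{3}$$
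*for all $X\in\mathfrak g$ and all balanced pairs with $T\in\mathcal M$.*

Modulo $\mathfrak p$, the matrix $N$ is the second fundamental form of $\mathcal M$ in the direction $A$, for the affine-invariant metric. So (2) says that $\mathcal M$ has curvature at most one in the semidefinite order. The analogous threshold for surfaces in hyperbolic space is classical (Epstein, 1986).

Condition (c) contains the three familiar convexity arguments. One takes $Z=P-I$ for affine families, $Z=I-P^{-1}$ for families with affine inverses, and $Z=\log P$ for totally geodesic families.

*Example 1: groups closed under transposition.* Here $N=[X^T,X]\in\mathfrak p$, so $Z=-N$ works. This covers the X-shape, butterfly and circulant groups and their Kronecker products.

*Example 2: the two LRA groups.* For fixed $V$, the group $\rho(I+UV^T)$ satisfies $X^2\in\mathfrak g$ and $X^TX\in\mathfrak p$. Hence $A^2+N\in\mathfrak p$, and $Z=-A^2-N$ works. For fixed $U$, take $Z=A^2-N$.

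*Example 3: conjugation can destroy fittability.* Let $\mathfrak g$ be spanned by $I$ and $X=\left[\begin{smallmatrix}1&a\\0&0\end{smallmatrix}\right]$ with $a\neq0$. This group is conjugate to the diagonal group. Here $N=a\left[\begin{smallmatrix}-a&1\\1&a\end{smallmatrix}\right]$ is nonzero and orthogonal to $\mathfrak p$. Adding a suitable multiple of $I$ to $X$ leaves $N$ unchanged and makes $A$ rank one. Then (2) would force $N+Z$ to be a multiple of $A\in\mathfrak p$, which is impossible.

We now run the PSGD update with a clipped step:

$$\begin{aligned}\nabla_t&=\Pi\big[(Q_th_t)(Q_th_t)^T-(Q_t^{-T}v_t)(Q_t^{-T}v_t)^T\big],\\ X_t&=-\frac{\mu\nabla_t}{\max(1,2\mu\|\nabla_t\|)},\qquad Q_{t+1}=e^{X_t}Q_t .\end{aligned}\tag{4}$$

If $\mathfrak g$ is closed under matrix products, $e^{X_t}$ may be replaced by $I+X_t$.

Let $l=\lambda_{\min}(\Sigma C)^{1/2}$. Choose $\gamma\ge1$ such that every $Z\in\mathfrak p$ equals $(Y+Y^T)/2$ for some $Y\in\mathfrak g$ with $\|Y\|\le\gamma\|Z\|$. For all groups containing the diagonal scalings, $\gamma=\sqrt2$ suffices.

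**Theorem 3.2.** *If $G$ is fittable, then at every $Q\in G$,*

$$\|\Pi(S-T)\|^2\ge\frac{l^4\,(c-c_*)}{4\gamma^2c^3},\qquad c-c_*\ge\frac{l^2}{c_*}\operatorname{tr}(PP_*^{-1}+P_*P^{-1}-2I).\tag{5}$$

*Suppose the pairs $(v_t,h_t)$ are i.i.d., with $E(h^T\Sigma^{-1}h)^2\le K^2$ and $E(v^TC^{-1}v)^2\le K^2$. Let $Q_0\in G$ be arbitrary, $c_0=c(Q_0)$, $0<\varepsilon\le c_0$ and $0<\delta<1$. Set*

$$B=\frac{4c_0}{\delta},\quad \alpha=\frac{l^4}{2\gamma^2B^3},\quad \mu=\frac{\alpha\varepsilon\delta}{48K^2B^3},\quad t=\Big\lceil\frac1{\mu\alpha}\log\frac{4c_0}{\varepsilon\delta}\Big\rceil .$$

*Then (4) gives $c(Q_t)\le c_*+\varepsilon$ with probability at least $1-\delta$.*

The number of steps is polynomial in $\gamma$, $K$, $c_0/l$, $c_0/\varepsilon$ and $1/\delta$. For Gaussian probes and exact products, $K=n+1$ suffices. See Appendix A for both proofs.

### 3.2 Sparse Preconditioners

A general purpose preconditioner should be able to rescale individual coordinates. Every connected Lie group that contains the positive diagonal matrices is a *pattern group* (Appendix B.1). That is, for some reflexive and transitive relation $\preccurlyeq$ on the coordinates, it is the identity component of

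$$\{Q\text{ invertible}:\ Q_{ij}=0\text{ unless }i\preccurlyeq j\}.$$

A *crossing* consists of five coordinates $i,i'\preccurlyeq k\preccurlyeq j,j'$ such that $i,i'$ are incomparable and $j,j'$ are incomparable. On these coordinates the pattern is

$$\begin{bmatrix}*&&*&*&*\\&*&*&*&*\\&&*&*&*\\&&&*&\\&&&&*\end{bmatrix}.$$

**Theorem 3.3.** *For a connected Lie group containing the positive diagonal matrices, the following are equivalent.*

*(a) It is fittable.*

*(b) With white probes, it has no spurious local minimizer for any $\Sigma\succ0$.*

*(c) Its pattern has no crossing.*

*In this case the optimal value is given by a convex program:*

$$c_*=2\min\Big\{\sum_{k=1}^n\|C^{1/2}W_k\Sigma^{1/2}\|_*\ :\ \sum_kW_k=I,\ \ (W_k)_{ij}=0\text{ unless }i\preccurlyeq k\preccurlyeq j\Big\}.\tag{6}$$

*Example 4: bipartite patterns.* The matrices $\left[\begin{smallmatrix}D_1&B\\0&D_2\end{smallmatrix}\right]$, with positive diagonal $D_1,D_2$ and any prescribed support for $B$, form a fittable group.

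*Example 5: two-sided arrows.* Take the upper triangular matrices supported on the diagonal, the first $r$ rows and the last $r$ columns. This group has $O(nr)$ parameters and is fittable.

None of the three convexity arguments covers it. Let $r=1$, and let $x$ and $y$ be the first row and last column of $X$. For distinct middle indices $i,j$, every matrix in $\mathfrak p$ has $(i,j)$ entry zero. Along $Q=e^{tX}$, the $(i,j)$ entries of $P$, $P^{-1}$ and $\log P$ have leading terms $t^2x_ix_j$, $t^2y_iy_j$ and $t^2(x_ix_j-y_iy_j)/2$.

Patterns with crossings can defeat every efficient algorithm.

**Theorem 3.4.** *Fix $0<\varepsilon<1/2$. Given a pattern group in dimension $n$ and a rational $\Sigma\succ0$, it is NP-hard to approximate $c_*$ within a factor $n^{1/2-\varepsilon}$. This holds with white probes and $\operatorname{cond}(\Sigma)\le(n+1)^4$. On the other hand, with white probes the diagonal preconditioner $P_{ii}=\Sigma_{ii}^{-1/2}$ always has $c\le\sqrt n\,c_*$.*

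This diagonal preconditioner is that of equilibrated SGD (Dauphin et al., 2015).

Fittability is also not preserved by Kronecker products. The *normalization group* is supported on the diagonal and the last column, and is fittable by Theorem 3.3. Its Kronecker product with a diagonal group is the scaling-and-normalization preconditioner of X.-L. Li (2019).

**Claim 3.5.** *The Kronecker product of the $2\times2$ diagonal group and the $3\times3$ normalization group has a strict spurious local minimizer for some $\Sigma\succ0$, with white probes.*

See Appendix B for the proofs.

### 3.3 Low-Rank Approximation Preconditioner

The LRA preconditioner updates both $U$ and $V$, so it leaves each of the groups in Example 2. Pooladzandi and Li show that it can *represent* both very large and very small eigenvalues. We show that every local minimum selects the right ones.

Let $H=\Sigma^{1/2}$, which is the absolute Hessian when the products are exact. Let its eigenvalues be $\lambda_1\ge\dots\ge\lambda_n>0$.

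**Theorem 3.6.** *Let the probes be white and $n>2r$. Minimize $c$ over the parameters $\rho>0$ and $U,V\in\mathbb R^{n\times r}$ of an invertible $Q=\rho(I+UV^T)$. Every local minimizer is global. In a suitable eigenbasis of $H$, it has*

$$P=\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_r^{-1},\ \sigma^{-1},\dots,\sigma^{-1},\ \lambda_{n-r+1}^{-1},\dots,\lambda_n^{-1}),$$

*where $\sigma^2$ is the mean of $\lambda_{r+1}^2,\dots,\lambda_{n-r}^2$. Consequently $\operatorname{cond}(QHQ^T)=\lambda_{r+1}/\lambda_{n-r}$, and no member of the family achieves less.*

The implemented LRA preconditioner has a learned diagonal in place of $\rho$. This changes the answer.

**Claim 3.7.** *Let the probes be white and $Q=(I+UV^T)\operatorname{diag}(d)$. For every $r\ge1$ and $\kappa>1$, there is $H\succ0$ with condition number $\kappa$ such that $H^{-1}$ is exactly representable with rank one, yet the rank-$r$ problem has a local minimizer with $P=I$.*

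See Appendix C for both proofs.

## 4 Practical Considerations

The results give the following guide.

| Preconditioner | Landscape |
|---|---|
| Diagonal, X-shape, butterfly, circulant, and their Kronecker products | Fittable |
| Triangular, incomplete triangular, normalization | Fittable |
| Bipartite patterns, two-sided arrows | Fittable |
| Any pattern with a crossing | Spurious local minima |
| Scaling $\otimes$ normalization | Spurious local minima |
| $\rho(I+UV^T)$ with white probes | All local minima global |
| $(I+UV^T)\operatorname{diag}(d)$ | Spurious local minima |

The last row has a partial remedy. Fit $d$ first and freeze it. Then fit $\rho(I+UV^T)\operatorname{diag}(d)$ with probes $v\sim\mathcal N(0,\operatorname{diag}(d)^2)$. This is the white-probe problem for the rescaled Hessian, so Theorem 3.6 applies. The result is optimal for the chosen $d$, though not necessarily over all $d$.

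Our results concern fitting to a fixed distribution of pairs $(v,h)$. They do not analyze simultaneous updates of the model parameters. The polynomial in Theorem 3.2 has high degree and is not optimized. Theorem 3.6 describes local minima and gives no convergence rate.

## 5 Conclusion

Being a Lie group is not enough to make a preconditioner learnable. Inequality (2) is the exact condition for all stationary points to be optimal, and it gives global convergence of the stochastic update. For sparse groups it can be read from the sparsity pattern. Without any such restriction, the diagonal preconditioner has essentially the best worst-case guarantee that an efficient algorithm can offer, unless P = NP.

## A On the Curvature Test and Convergence

### A.1 A separation lemma

**Lemma A.1.** *Let $M_1,M_2$ be symmetric. Then $\langle S,M_1\rangle+\langle T,M_2\rangle\ge0$ for all balanced pairs if and only if some $Z\in\mathfrak p$ satisfies $M_1+Z\succeq0$ and $M_2-Z\succeq0$.*

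*Proof.* Consider the convex cone

$$\mathcal K=\{(R_1-Z,\ R_2+Z):R_1,R_2\succeq0,\ Z\in\mathfrak p\}.$$

It is closed. Indeed, along a convergent sequence $R_1+R_2$ is bounded, hence so are $R_1$, $R_2$ and $Z$.

Its dual cone consists of the positive semidefinite pairs $(S,T)$ with $S-T\perp\mathfrak p$. Adding $\eta I$ to both matrices shows that balanced pairs are dense in this dual cone. The lemma is the identity $\mathcal K^{**}=\mathcal K$. ∎

### A.2 Proof of Theorem 3.1

Every balanced pair arises from the stationary point $Q=I$ with data $(\Sigma,C)=(S,T)$. By (1), condition (a) therefore says that

$$\langle S,P-I\rangle+\langle T,P^{-1}-I\rangle\ge0$$

for all balanced pairs and all $P\in\mathcal M$. By Lemma A.1, this is equivalent to (c).

For $P(t)=e^{tX^T}e^{tX}$ we have

$$P(t)^{\pm1}=I\pm tA+\tfrac{t^2}{2}(A^2\pm N)+O(t^3).$$

So the left side of (3) is the Hessian of $c$ on $\mathcal M$ at a stationary point, evaluated on the tangent vector $A$. By Lemma A.1, (b) is equivalent to (3) for all balanced pairs. Since a global minimizer has a positive semidefinite Hessian, (a) implies (b).

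Conversely, assume (3) for all balanced pairs, and fix one pair. For small $\eta>0$, write $S=(1-\eta)S'+\eta T$ with $S'\succ0$. The pair $(S',T)$ is balanced. Applying (3) to it shows that the Hessian for $(S,T)$ is at least $2\eta\langle T,A^2\rangle$, which is positive for $A\ne0$. Thus, for any data, every stationary point on $\mathcal M$ is a nondegenerate local minimum.

Consider the negative gradient flow of $c$ on $\mathcal M$. Each trajectory stays in a compact sublevel set, so it has a stationary limit point. That point is attracting, so the trajectory converges to it. The basins of the stationary points are therefore disjoint open sets that cover $\mathcal M$. Since $\mathcal M$ is connected, there is only one stationary point. This proves (a) and uniqueness.

With white probes, $T=Q^{-T}Q^{-1}$ ranges over $\mathcal M$, and $S$ is arbitrary. So the pairs at stationary points are exactly the balanced pairs with $T\in\mathcal M$. Necessity of (3) follows as before. The sufficiency argument never changes $T$, so it applies as well. ∎

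### A.3 Proof of Theorem 3.2

**The inequalities.** Fix $Q$, and put $m=l^2/c$. The matrix $ST$ is similar to $\Sigma C$, so $S\succeq l^2T^{-1}$ and $T\succeq l^2S^{-1}$. Since $S,T\preceq cI$, we get $S,T\succeq mI$. In particular $m\le c$ and $l\le c$.

Let $R\in G$ and $P'=R^TR$, and take $Z$ from Theorem 3.1(c) for $P'$. Put $D=P'+P'^{-1}-2I\succeq0$ and $s=\operatorname{tr}D$. By (1),

$$\begin{aligned}c(RQ)-c(Q)&=\langle S-T,Z\rangle+\langle S,P'-I-Z\rangle+\langle T,P'^{-1}-I+Z\rangle\\&\ge\langle S-T,Z\rangle+ms .\end{aligned}\tag{7}$$

Taking $Q$ optimal gives the second inequality of (5).

For the first, write $Z=(P'-P'^{-1})/2+Z'$. Then $-D/2\preceq Z'\preceq D/2$, so $\|Z'\|\le\|Z'\|_*\le s/2$. Also $(P'-P'^{-1})^2=D^2+4D$. Hence $\|Z\|\le\sqrt s+s$.

Let $g=\gamma\|\Pi(S-T)\|$, so that $|\langle S-T,Z\rangle|\le g\|Z\|$. Choosing $RQ$ optimal in (7) gives

$$c-c_*\le g(\sqrt s+s)-ms .$$

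If $g\le m/2$, the right side is at most $g^2/(2m)$. Otherwise $g^2>m^2/4$. In both cases $g^2\ge m^2(c-c_*)/(4c)$, as required.

**One step.** Let $\|X\|\le1/2$, and let $R=e^X$ or $R=I+X$. The power series give

$$\|R^{\pm1}-I\|\le2\|X\|,\qquad \|R^{\pm1}-I\mp X\|\le2\|X\|^2 .$$

Substituting in (1),

$$c(RQ)\le c+2\langle S-T,X\rangle+8c\|X\|^2 .$$

We have $\|Qh\|^2\le(\operatorname{tr}S)\,h^T\Sigma^{-1}h$, and similarly for $Q^{-T}v$. Conditionally on $Q$, the sampled gradient therefore satisfies

$$E\nabla=\Pi(S-T),\qquad E\|\nabla\|^2\le K^2c^2 .$$

Clipping gives $\|X+\mu\nabla\|\le2\mu^2\|\nabla\|^2$. Since $\|\Pi(S-T)\|\le c$, the next value $c^+$ satisfies

$$Ec^+\le c-2\mu\|\Pi(S-T)\|^2+12\mu^2K^2c^3 .$$

When $c\le B$, (5) now yields

$$E(c^+-c_*)\le(1-\mu\alpha)(c-c_*)+\eta,\qquad \eta=\mu\alpha\varepsilon\delta/4 .\tag{8}$$

Here $\mu\alpha\le1$, because $l,\varepsilon\le B$ and $\gamma,K\ge1$.

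**Many steps.** We use a stopped version of the usual Polyak–Łojasiewicz argument (Karimi et al., 2016). Let $\tau$ be the first time that $c>B$. We have

$$t\eta\le\frac{\varepsilon\delta}{4}\Big(1+\log\frac{4c_0}{\varepsilon\delta}\Big)\le c_0 .$$

By (8), $E\,c(Q_{\min(t,\tau)})\le2c_0$. Markov's inequality gives $\Pr(\tau\le t)\le\delta/2$. Iterating (8) also gives

$$E\big[(c(Q_t)-c_*)\mathbf 1_{\tau>t}\big]\le(1-\mu\alpha)^tc_0+\frac{\eta}{\mu\alpha}\le\frac{\varepsilon\delta}{2}.$$

A second use of Markov's inequality finishes the proof. ∎

## B Classification of Sparse Preconditioners

### B.1 Patterns without a crossing

Suppose $\mathfrak g$ contains the diagonal matrices. Under commutation with diagonal matrices, the matrix units $E_{ij}$ with $i\ne j$ have distinct nonzero weights. So $\mathfrak g$ is spanned by the matrix units it contains. Define $i\preccurlyeq j$ if $E_{ij}\in\mathfrak g$. The identity $[E_{ij},E_{jk}]=E_{ik}$ for distinct indices shows that this relation is transitive. Thus $G$ is a pattern group. A pair is balanced exactly when $S_{ij}=T_{ij}$ for all comparable $i,j$.

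In Theorem 3.3, (a) clearly implies (b). We now show that (c) implies (a) and (6). Let $\omega$ be the right side of (6).

For any $Q\in G$, the matrices $W_k=Q^{-1}e_ke_k^TQ$ are feasible. Hence

$$\omega\le2\sum_k\sqrt{S_{kk}T_{kk}}\le c(Q).$$

Now let $Q$ be stationary and let $(W_k)$ be any feasible family. By transitivity, the matrices $\tilde W_k=QW_kQ^{-1}$ are also feasible. Moreover,

$$\|C^{1/2}W_k\Sigma^{1/2}\|_*=\|T^{1/2}\tilde W_kS^{1/2}\|_* .$$

This norm depends on $S$ only through $\tilde W_kS\tilde W_k^T$, hence only through the principal submatrix of $S$ on $\{j:k\preccurlyeq j\}$. Likewise, it depends on $T$ only through the principal submatrix on $\{i:i\preccurlyeq k\}$.

There is no crossing, so one of these two sets consists of pairwise comparable indices. On that set, $S$ and $T$ agree. For $M=T$ or $M=S$, the norm therefore equals

$$\|M^{1/2}\tilde W_kM^{1/2}\|_*\ge\langle M,\tilde W_k\rangle=\langle T,\tilde W_k\rangle .$$

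The last equality uses $\tilde W_k\in\mathfrak g$. Summing over $k$ gives $\omega\ge2\operatorname{tr}T=c(Q)$. So every stationary point has value $\omega=c_*$. ∎

### B.2 Two wells give a spurious minimum

**Lemma B.1.** *Let the probes be white and let $\psi:\mathcal M\to\mathbb R$ be continuous. Suppose that, for some $\Sigma$, each of the sets $\{\psi>0\}$ and $\{\psi<0\}$ contains a point where $c<\inf_{\psi=0}c$. Then, for some $\Sigma$, there is a spurious local minimizer with positive definite Hessian.*

*Proof.* A small change of $\Sigma$ changes $c$ by a factor uniformly close to one. So the hypothesis holds on an open set of matrices $\Sigma$. On that set, let $\varphi_\pm(\Sigma)$ be the minimum of $c$ on $\{\pm\psi\ge0\}$. It is attained at a point $P_\pm$ with $\pm\psi>0$, which is a local minimizer on $\mathcal M$.

Each $\varphi_\pm$ is a minimum of affine functions of $\Sigma$. It is therefore concave, continuous and differentiable almost everywhere, with gradient $P_\pm$. Since $P_+\ne P_-$, the two functions differ on a nonempty open set.

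Finally, a smooth function on a submanifold of Euclidean space has only nondegenerate critical points after adding almost any linear function (Guillemin and Pollack, 1974, §1.7). Choose such a $\Sigma$ in the open set. ∎

### B.3 Patterns with a crossing

We use the following reformulation. If $\Sigma=FF^T$ with $F\in G$ and the probes are white, then

$$c(Q)=\|R\|^2+\|R'\|^2,\qquad R=Q^{-1},\quad R'=QF .\tag{9}$$

So fitting ranges over the factorizations $F=RR'$ in $G$. Writing $R_{\cdot i}$ for columns and $R'_{i\cdot}$ for rows,

$$F=\sum_iR_{\cdot i}R'_{i\cdot},\qquad \sum_i\|R_{\cdot i}\|\,\|R'_{i\cdot}\|\le c/2 .\tag{10}$$

**Five coordinates.** Use block sizes $2,1,2$, and let $u=(1,1)^T/\sqrt2$. Take

$$F=\begin{bmatrix}I&0&16uu^T\\0&1/16&0\\0&0&I\end{bmatrix}=\begin{bmatrix}I&\pm4u&0\\0&1/4&\mp u^T\\0&0&I\end{bmatrix}\begin{bmatrix}I&\mp u&0\\0&1/4&\pm4u^T\\0&0&I\end{bmatrix}.$$

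Both factorizations have $c=42.125$. Let $\psi=u^TR_{12}$, where $R_{12}$ is the $(1,2)$ block of $R$. This is a continuous function of $P$, because $Q$ is the Cholesky factor of $P$. The two factorizations have $\psi=\pm4$.

Suppose $\psi=0$. Multiply the $(1,3)$ block of the identity in (10) by $u^T$ on the left and $u$ on the right. The middle term vanishes. Each other term has a column or a row with a single nonzero entry, and so gains a factor $1/\sqrt2$. Thus $16\le c/(2\sqrt2)$, which gives $c>45$. By Lemma B.1, there is a nondegenerate spurious local minimizer $Q_5$ for some $\Sigma_5$.

**Any pattern with a crossing.** Order each class of mutually related coordinates linearly. This refines $\preccurlyeq$ to a partial order and preserves the crossing. By QR factorization of the diagonal blocks, it does not change $\mathcal M$. So we may assume that $\preccurlyeq$ is a partial order.

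Place $\Sigma_5$ on the crossing, and set

$$\Sigma=\Sigma_5\oplus\lambda^2I,\qquad Q=Q_5\oplus\lambda^{-1/2}I .$$

Then $S=S_5\oplus\lambda I$ and $T=T_5\oplus\lambda I$, so $Q$ is stationary. It is not global, since $Q_5$ can be improved.

The quadratic term of $c((I+X)Q)$ is

$$q(X)=\langle S,X^TX\rangle+\langle T,XX^T\rangle+2\langle T,X^2\rangle .$$

Split $X=\left[\begin{smallmatrix}X_1&Y\\Y'&X_2\end{smallmatrix}\right]$ accordingly. Antisymmetry of the order gives $\operatorname{tr}(Y'Y)=0$ and $\operatorname{tr}X_2^2\ge0$. Hence

$$q(X)\ge q_5(X_1)+\big(\lambda-\lambda_{\max}(T_5)\big)\big(\|Y\|^2+\|Y'\|^2\big)+2\lambda\|X_2\|^2 ,$$

where $q_5$ is the positive definite form of the five-coordinate problem. For large $\lambda$, $Q$ is a spurious local minimizer. So (b) implies (c), and Theorem 3.3 is proved. ∎

### B.4 Proof of Theorem 3.4

The unconstrained minimum of $c$ is $2\operatorname{tr}\Sigma^{1/2}$. The diagonal preconditioner has value

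$$2\sum_i\Sigma_{ii}^{1/2}\le2\sqrt{n\operatorname{tr}\Sigma}\le2\sqrt n\operatorname{tr}\Sigma^{1/2}\le\sqrt n\,c_* .$$

For hardness we use (9) to encode matrix factorization with fixed supports. That problem is NP-hard (Le et al., 2023). We need a gap version, which we prove directly.

**The formula.** Start from 3-SAT with no variable repeated within a clause. As in Tovey (1984), replace each occurrence of a variable by a fresh copy and join the copies by a cycle of implications. Pad each cycle to length at least three. The new formula is equisatisfiable. Its clauses have at most three literals, and any two clauses share at most one variable. Let $p$ be the number of clauses.

Define rectangles $I_k\times J_k\subseteq[p]\times[p]$ of two kinds:

- For each variable $x$, let $I_x=J_x$ be the set of clauses that mention $x$.
- For each ordered pair $a\ne b$ of clauses with a common literal, take $\{a\}\times\{b\}$.

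There are at most $4p^2$ rectangles.

**The instance.** The coordinates form three levels: a lower copy of $[p]\times[m]$, one middle coordinate for each rectangle, and an upper copy of $[p]\times[m]$. The relations are as follows:

- Every lower coordinate precedes every upper coordinate.
- The lower coordinate $(a,i)$ precedes $k$ if $a\in I_k$.
- The middle coordinate $k$ precedes the upper coordinate $(b,j)$ if $b\in J_k$.

This is a partial order on $n\le6p^2m$ coordinates. Let $E=I_p\otimes\mathbf 1_m/\sqrt m$, so that $E^TE=I_p$. Set

$$F=\begin{bmatrix}I&0&nEE^T\\0&I&0\\0&0&I\end{bmatrix},\qquad\Sigma=FF^T .$$

Both $F$ and $F^{-1}$ have spectral norm at most $n+1$, which gives the bound on $\operatorname{cond}(\Sigma)$.

**Satisfiable formulas.** Assign each clause to a variable that satisfies it. For each variable, take the all-ones matrix on the clauses assigned to it. Cancel the off-diagonal entries with rectangles of the second kind. This gives

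$$I_p=\sum_k\xi_k\zeta_k^T,\qquad \operatorname{supp}\xi_k\subseteq I_k,\quad\operatorname{supp}\zeta_k\subseteq J_k,$$

with $\sum_k\|\xi_k\|^2=\sum_k\|\zeta_k\|^2\le p^2$. Let $X$ have columns $\sqrt nE\xi_k$, and let $Y$ have rows $\sqrt n(E\zeta_k)^T$. Then

$$F=\begin{bmatrix}I&X&0\\0&I&-Y\\0&0&I\end{bmatrix}\begin{bmatrix}I&-X&0\\0&I&Y\\0&0&I\end{bmatrix}$$

is a factorization in $G$. By (9), $c_*\le2n+4np^2\le6np^2$.

**Unsatisfiable formulas.** Suppose some $Q\in G$ has $c\le\frac25n\sqrt m$. We show that the formula is satisfiable.

Multiply the $(1,3)$ block of the identity in (10) by $E^T/n$ on the left and $E$ on the right. A middle coordinate $k$ contributes a matrix $L_k$ of rank at most one, supported on $I_k\times J_k$. A lower coordinate has a column of $R$ with a single nonzero entry, and an upper coordinate has such a row of $R'$. These terms gain a factor $1/\sqrt m$. Therefore

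$$\Big\|I_p-\sum_kL_k\Big\|\le\frac{c}{2n\sqrt m}\le\frac15 .$$

The entry $(a,a)$ lies only in the rectangles of the variables of clause $a$. So each clause $a$ can select one of its variables $x$ with $|L_x(a,a)|\ge4/15$.

Suppose clauses $a$ and $b$ select the same variable $x$ and contain it with opposite signs. They share no other variable, so $(a,b)$ and $(b,a)$ lie in no other rectangle. Since $L_x$ has rank one,

$$(4/15)^2\le|L_x(a,a)L_x(b,b)|=|L_x(a,b)L_x(b,a)|\le(1/5)^2 ,$$

a contradiction. The selected literals are therefore consistent, and they satisfy the formula.

The values in the two cases differ by a factor of at least $\sqrt m/(15p^2)$. For $m=(15p)^{\lceil3/\varepsilon\rceil}$, this exceeds $n^{1/2-\varepsilon}$, and the instance has polynomial size. ∎

### B.5 Proof of Claim 3.5

Here $\mathcal M$ consists of the matrices $P\oplus sP$, where $s>0$ and $P$ is a positive definite $3\times3$ matrix with $P_{12}=0$. Let $\epsilon=1/4$, $f_i=e_i+\epsilon e_3$ for $i=1,2$, and $g=(1,1,\epsilon)^T$. Put

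$$T_0=f_1f_1^T+f_2f_2^T,\quad S_1=gg^T,\quad S_2=\epsilon^2e_3e_3^T,\quad\tau_j=\frac{\operatorname{tr}S_j}{\operatorname{tr}T_0}.$$

For $S=S_1\oplus S_2$ and $T=\tau_1T_0\oplus\tau_2T_0$, expression (1) becomes

$$c(P,s)=\langle S_1+sS_2,P\rangle+(\tau_1+\tau_2/s)\langle T_0,P^{-1}\rangle .$$

The matrices $S_1+S_2$ and $T_0$ differ only in the entries $(1,2)$ and $(2,1)$. Hence $\tau_1+\tau_2=1$, and $(I,1)$ is stationary. Take

$$A=\begin{bmatrix}\epsilon^2&0&-\epsilon\\0&\epsilon^2&-\epsilon\\-\epsilon&-\epsilon&1\end{bmatrix}.$$

Then $Af_1=-\epsilon^2e_2$ and $Af_2=-\epsilon^2e_1$. So $\langle T_0,A\rangle=0$ and $\langle T_0,A^2\rangle=2\epsilon^4$, which gives

$$\frac{d^2}{dt^2}\,c(I+tA,e^{-t/2})\Big|_{t=0}=-\frac{\epsilon^2}2+4\epsilon^4<0 .$$

Add $\eta I$ to $S_1$ and $S_2$, add $2\eta I$ to $T_0$, and recompute $\tau_j$. For small $\eta>0$, stationarity and the negative sign persist. Now $S\succ0$ and $T\in\mathcal M$, so this pair arises from white probes.

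The function $c(\cdot,1)$ is convex, so $I$ minimizes it. The curve above has smaller values on both sides of $s=1$. Apply Lemma B.1 with $\psi=\log s$. ∎

## C Low-Rank Approximation Preconditioner Fitting

### C.1 Proof of Theorem 3.6

Fix a local minimizer. Replacing $H$ by $\rho^2H$ and rescaling $c$, we may assume that $\rho=1$ there. Put $D=H^2-P^{-2}$, so that $dc=\langle D,dP\rangle=2\langle QD,dQ\rangle$.

**Step 1: stationarity.** Varying $U$ gives $DV=0$. Varying $V$ gives $DQ^TU=0$, hence $DU=0$.

Let $\mathcal W$ be the span of the columns of $U$ and $V$. The symmetric matrix $P-I$ has range in $\mathcal W$, and $D$ vanishes on $\mathcal W$. So $\mathcal W$ is invariant under both $P$ and $H$, and

$$P=H^{-1}\text{ on }\mathcal W,\qquad P=I\text{ on }\mathcal W^\perp .$$

The quadratic form $P-I$ vanishes on $\mathcal N=\ker V^T$, which has codimension at most $r$. It therefore has at most $r$ eigenvalues of each sign.

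**Step 2: no capacity is unused.** Let $e\in\mathcal W^\perp$ be a unit eigenvector of $H$ with eigenvalue $\lambda>1$. We show that $P-I$ has $r$ negative eigenvalues.

First, $V$ has full column rank. Otherwise choose $a\ne0$ with $Va=0$, and replace $U$ by $U+\eta ea^T$. This leaves $Q$ unchanged, so for small $\eta\neq0$ it is again a local minimizer. Step 1 then gives $De=0$, contradicting $\lambda\ne1$.

On $\mathcal N\oplus\mathcal N^\perp$, write $P-I=\left[\begin{smallmatrix}0&B\\B^T&J\end{smallmatrix}\right]$. The number of negative eigenvalues of such a matrix is $\operatorname{rank}B$ plus the negative index of $J$ on $\ker B$ (Chabrillac and Crouzeix, 1984). Suppose this number is less than $r$. Then some unit vector $w\in\mathcal N^\perp\subseteq\mathcal W$ has $Bw=0$ and $w^T(P-I)w\ge0$.

For $\eta>0$, put $k=2\eta+w^T(P-I)w$ and

$$P_t=P+\eta t(ew^T+we^T)-kt^2ee^T,\qquad\mathcal N_t=(\mathcal N\cap e^\perp)+\mathbb R(e+tw).$$

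Direct substitution shows that the form $P_t-I$ vanishes on $\mathcal N_t$.

These matrices come from nearby parameters. Indeed, $\tilde Q_t=QP^{-1/2}P_t^{1/2}$ satisfies $\tilde Q_t^T\tilde Q_t=P_t$ and tends to $Q$. Its restriction to $\mathcal N_t$ is an isometry close to the inclusion. So there are orthogonal matrices $O_t\to I$ such that $Q_t=O_t\tilde Q_t$ is the identity on $\mathcal N_t$. Choose $V_t\to V$ with columns spanning $\mathcal N_t^\perp$. Then $Q_t=I+U_tV_t^T$, where

$$U_t=(Q_t-I)V_t(V_t^TV_t)^{-1}\to U .$$

Since $Dw=0$ and $De=(\lambda^2-1)e$,

$$c(P_t)-c(P)=\big[-(\lambda^2-1)k+O(\eta^2)\big]t^2+O(t^3).$$

As $k\ge2\eta$, the bracket is negative for small $\eta$. This contradicts local minimality.

If $\lambda<1$, the same argument with $\eta<0$ and $w^T(P-I)w\le0$ shows that $P-I$ has $r$ positive eigenvalues.

**Step 3: the fitted eigenvalues are extreme.** We use the exchange argument familiar from principal component analysis (Baldi and Hornik, 1989). Let $e'\in\mathcal W$ and $e\in\mathcal W^\perp$ be unit eigenvectors of $H$ with eigenvalues $\lambda'$ and $\lambda$. Rotate $U$ and $V$ by an angle $\theta$ in their plane. This preserves $\operatorname{tr}P^{-1}$ and changes $c$ by

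$$(1/\lambda'-1)(\lambda^2-\lambda'^2)\sin^2\theta .$$

Hence $\lambda'>1$ implies $\lambda'\ge\lambda$, and $\lambda'<1$ implies $\lambda'\le\lambda$.

**Step 4: the scalar.** Stationarity in $\rho$ gives $\langle D,P\rangle=0$. So $H^2-I$ has trace zero on $\mathcal W^\perp$. There are two cases.

- If $H=I$ on $\mathcal W^\perp$, then $P=H^{-1}$, and Step 1 gives $\lambda_{r+1}=\dots=\lambda_{n-r}=1$.
- Otherwise $H$ has eigenvalues on both sides of $1$ on $\mathcal W^\perp$. Since $\dim\mathcal W\le2r$, Steps 2 and 3 show that $\mathcal W$ is spanned by eigenvectors for the $r$ largest and the $r$ smallest eigenvalues.

In both cases, undoing the scaling gives the stated $P$. Thus all local minimizers have the same value.

A global minimizer exists. On a sublevel set, $Q$ and $Q^{-1}$ are bounded. Since $\rho$ is an eigenvalue of $Q$, it stays in a compact subset of $(0,\infty)$, and the condition $\operatorname{rank}(Q-\rho I)\le r$ is closed. So every local minimizer is global.

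**Step 5: the condition number.** The eigenvalues of $PH$ are $1$ and $\lambda_i/\sigma$ for $r<i\le n-r$. Since $\lambda_{n-r}\le\sigma\le\lambda_{r+1}$, the condition number is $\lambda_{r+1}/\lambda_{n-r}$.

For any member of the family, the quadratic forms $QHQ^T$ and $\rho^2H$ agree on $\ker U^T$, which has codimension at most $r$. By the Courant–Fischer theorem,

$$\lambda_{\max}(QHQ^T)\ge\rho^2\lambda_{r+1},\qquad\lambda_{\min}(QHQ^T)\le\rho^2\lambda_{n-r}.\qquad∎$$

### C.2 Proof of Claim 3.7

Let $M$ be a positive definite $2\times2$ matrix with eigenvalues on both sides of $1$. It preserves the length of some $x\ne0$. If $O$ is the rotation with $OMx=x$, then $OM-I$ has rank one. We use this fact twice.

Take $n=2r+2$ and

$$H=I_{2r}\oplus H_2,\qquad H_2^2=\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix},\qquad\theta=\frac{\kappa^2-1}{\kappa^2+1}.$$

Then $\operatorname{cond}(H)=\kappa$. The fact with $M=H_2^{-1/2}$ represents $H^{-1}$ with rank one and $d=\mathbf 1$.

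Now choose $d>0$ with $\operatorname{diag}(d)^2=\frac12I_r\oplus2I_r\oplus I_2$. Apply the fact to $\operatorname{diag}(d)^{-1}$ in each of the planes $\operatorname{span}(e_i,e_{r+i})$, $1\le i\le r$. This gives $U,V$ with $r$ columns such that $Q$ is orthogonal, so $P=I$.

Consider nearby parameters, and write $P=I+\Delta$. The matrix $P-\operatorname{diag}(d)^2$ has rank at most $2r$. Its leading $2r\times2r$ block $J$ is close to $\frac12I_r\oplus(-I_r)$, so $J^{-1}$ has spectral norm $2+o(1)$. The Schur complement of $J$ must vanish. Hence

$$\Delta_{n-1,n}=y_1^TJ^{-1}y_2 ,$$

where $y_1,y_2$ consist of the first $2r$ entries of the last two columns of $\Delta$. It follows that

$$2|\Delta_{n-1,n}|\le(2+o(1))\big(\|y_1\|^2+\|y_2\|^2\big)\le(1+o(1))\|\Delta\|^2 .$$

Expanding $\operatorname{tr}P^{-1}$ now gives

$$c(P)-c(I)=2\theta\Delta_{n-1,n}+(1+o(1))\|\Delta\|^2\ge(1-\theta-o(1))\|\Delta\|^2\ge0 .$$

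So these parameters are a local minimizer with $P=I$. ∎
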